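\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\nA}{\mathcal{A}}
\newcommand{\nI}{\mathcal{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}[#1]}
\newcommand{\sep}[1]{\vec{\alpha}(#1)}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{A Digit-by-digit Proof of the Approximation Theorem\\
for Dependent Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Approximation Theorem of Lampert, Ralaivola and Zimin couples any finite set
of bounded random variables with independent copies, at an error governed by the
$\alpha$-separation of the set. Its original proof iterates a coupling theorem of
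Bradley. We give a short proof that uses no coupling theorem: each variable and
its copy are generated one binary digit at a time from the same uniform random
numbers. The copies are independent by construction, and one coupling serves all
error levels. We also derive the concentration inequalities of the same paper,
with better constants, by a single argument that needs no coupling.

\medskip
\noindent\textbf{Keywords:} coupling, $\alpha$-dependence, concentration inequalities.
\end{abstract}

\section{Introduction}

Let $\nA=\{X_1,\dots,X_k\}$ be a set of dependent random variables. Results for
independent variables can be carried over to $\nA$ if there are independent
variables $X_1^\star,\dots,X_k^\star$ that have the same marginals and stay close
to the originals. The central result of Lampert, Ralaivola and Zimin
\cite[Theorem~1]{LRZ}, their Approximation Theorem, provides such variables. When
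$0\le X_i\le 1$, it guarantees that for every $\lambda>0$
\begin{equation}\label{eq:intro}
\PP\Big[\frac1k\sum_{i=1}^k|X_i-X_i^\star|>\lambda\Big]
\le \frac{18\,k\,\sep{\nA}}{\sqrt{\lambda}},
\end{equation}
where $\sep{\nA}$ is the $\alpha$-separation coefficient, recalled in
Section~\ref{sec:approx}.

The proof in \cite{LRZ} has two layers. The inner one is Bradley's coupling
theorem \cite[Theorem~3]{Bradley}, which is quoted and which supplies the factor
$18/\sqrt\lambda$. The outer one applies that theorem $k-1$ times, checks that
the copies are jointly independent, and argues that the earlier copies do not
increase the dependence seen at later steps. Bradley's theorem produces its copy
only after $\lambda$ has been chosen. This route therefore gives a separate
coupling for each $\lambda$, whereas the statement asks for one coupling for all
of them.

We replace both layers by one sampling rule. The binary digits of $X_i$ are drawn
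according to its conditional law given $X_{i+1},\dots,X_k$. The digits of
$X_i^\star$ are drawn according to the marginal law, from the same uniform random
numbers. Different copies use disjoint sets of random numbers, so they are
independent. A majority vote shows that the two expansions share exactly $m$
leading digits with probability at most a constant times
$2^{m/2}\alpha(X_i|X_{i+1},\dots,X_k)$, and a geometric series then gives
\eqref{eq:intro}. The rule does not involve $\lambda$. Besides the existence of
conditional distributions, the only fact we quote is Wallis' product for $\pi$.

Section~\ref{sec:related} describes earlier couplings and the origin of the ideas
we use. Section~\ref{sec:approx} contains the entire proof of the Approximation
Theorem. The last two sections are supplements: Section~\ref{sec:conc} gives a
direct proof of the concentration bounds of \cite{LRZ}, and
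Section~\ref{sec:other} draws two conclusions from the uniformity in $\lambda$.

\section{Related work}\label{sec:related}

The closest earlier work, apart from \cite{LRZ}, is that of Bradley
\cite{Bradley}; together they form the only previous proof of the theorem that we
know. Bradley rounds a variable to $N$ values, with $N$ depending on $\lambda$,
couples the rounded variable optimally with an independent copy, and undoes the
rounding. He bounds the probability of a mismatch by $\sqrt{8N}\alpha$ using
Khinchin's inequality with Szarek's sharp constant. The idea that random signs
reduce a factor $N$ to $\sqrt N$ in this problem is his, and we keep it.
Lemma~\ref{lem:majority} implements it by the majority argument known from the
Gale--Berlekamp switching game \cite[Section~2.5]{AS}, combined with the
classical covariance inequality for $\alpha$-dependence \cite{Ibragimov}. Both
are proved where they are used.

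Other standard couplings give different bounds. Berbee's lemma \cite{Berbee}
involves the larger $\beta$-coefficient. The conditional quantile coupling
\cite{Rio,Peligrad,DP} bounds $\EE|X-X^\star|$ by a multiple of $\alpha$. Through
Markov's inequality it gives a bound of order $\sep{\nA}/\lambda$, which does not
imply \eqref{eq:intro} for small $\lambda$. Optimal couplings for a prescribed
cost are obtained in \cite{DPR} by duality and measurable selection.

Our sampling rule is the sequential transformation of Rosenblatt
\cite{Rosenblatt}, applied to digits in place of coordinates. Couplings along
nested dyadic partitions are familiar from estimates of transport distances, see
for example \cite{DSS}. Couplings that delay the first disagreement of two
sequences for as long as possible are constructed in \cite{Vollering}; we need no
such optimality.

Section~\ref{sec:conc} also combines known devices. The decomposition of a sum
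along a fractional cover is Janson's \cite{Janson}. The integral identity in
Lemma~\ref{lem:replace} is standard for stop-loss premiums \cite{DG}, and Shao
\cite{Shao} uses the same replacement of one summand at a time for negatively
associated variables. Hinge functions take the place of exponentials in the tail
bounds of Bentkus \cite{Bentkus}.

\section{Approximation Theorem}\label{sec:approx}

We begin with the two measures of dependence that appear in the statement.

\begin{definition}[$\alpha$-dependence]
For random variables or vectors $X$ and $Z$,
\[
\alpha(X|Z)=\sup_{B\in\sigma(X),\,C\in\sigma(Z)}
\big|\PP[B\cap C]-\PP[B]\PP[C]\big|.
\]
\end{definition}

\begin{definition}[$\alpha$-separation \cite{LRZ}]
For $\nA=\{X_1,\dots,X_k\}$,
\begin{equation}\label{eq:sep}
\sep{\nA}=\min_{\tau}\frac1k\sum_{i=1}^{k-1}
\alpha(X_{\tau(i)}|X_{\tau(i+1)},\dots,X_{\tau(k)}),
\end{equation}
where $\tau$ ranges over the permutations of $1,\dots,k$.
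\end{definition}

\begin{theorem}[Approximation Theorem \cite{LRZ}]\label{thm:approx}
Let $\nA=\{X_1,\dots,X_k\}$ satisfy $a_i\le X_i\le b_i$, and put
$r(\nA)=\max_i(b_i-a_i)$. There are random variables
$X_1^\star,\dots,X_k^\star$ such that
\begin{enumerate}
\item $X_i^\star$ is distributed as $X_i$ for each $i$,
\item $X_1^\star,\dots,X_k^\star$ are independent,
\item for all $\lambda>0$,
\[
\PP\Big[\frac1k\sum_{i=1}^k|X_i-X_i^\star|>\lambda\Big]
\le 18\,k\,\sep{\nA}\sqrt{\frac{r(\nA)}{\lambda}}.
\]
\end{enumerate}
\end{theorem}

As usual for couplings, the probability space may be enlarged. It suffices to
construct the joint law of the two vectors on any space, since the copies can
then be drawn from their conditional law given the original vector.

Dependence enters the proof only through the following estimate.

\begin{lemma}\label{lem:majority}
Let $h_1,\dots,h_N$ be $\sigma(X)$-measurable, with $\EE[h_j]=0$ and
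$\sum_j|h_j|\le1$. Let $s_1,\dots,s_N$ be $\sigma(Z)$-measurable, with values in
$\{-1,1\}$. Then
\[
\sum_{j=1}^N\EE[h_js_j]\le\sqrt{8\pi(N+1)}\;\alpha(X|Z).
\]
\end{lemma}

\begin{proof}
If $N$ is even, append the pair $h=0$, $s=1$. The number of pairs is now odd, say
$2q+1\le N+1$. For fixed signs $\varepsilon_j\in\{-1,1\}$, put
\[
f=\sum_j\varepsilon_jh_j,\qquad g=\sign\sum_j\varepsilon_js_j .
\]
Since $f$ is centered, $|f|\le1$ and $g\in\{-1,1\}$,
\begin{equation}\label{eq:cov}
\EE[fg]=2\int_{-1}^1\Cov\big(\Ind{f>y},\Ind{g=1}\big)\,dy\le4\alpha(X|Z).
\end{equation}
Now average over all choices of the signs. The majority $g$ equals the vote
$\varepsilon_js_j$ if the other $2q$ votes are tied, and otherwise it does not
depend on $\varepsilon_j$. The average of $\varepsilon_jg$ is therefore $cs_j$,
where $c=\binom{2q}{q}4^{-q}$ is the probability of a tie. Hence \eqref{eq:cov}
gives $c\sum_j\EE[h_js_j]\le4\alpha(X|Z)$. By Wallis' product,
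\[
(2q+1)c^2=\prod_{l=1}^q\Big(1-\frac1{4l^2}\Big)\ge\frac2\pi,
\]
so $4/c\le\sqrt{8\pi(N+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Number the variables in an order that attains the minimum in \eqref{eq:sep}. Put
$Z_i=(X_{i+1},\dots,X_k)$, with $Z_k$ constant, and $\alpha_i=\alpha(X_i|Z_i)$,
so that $\sum_i\alpha_i=k\sep{\nA}$. We construct independent copies with
\begin{equation}\label{eq:single}
\PP\big[|X_i-X_i^\star|>\lambda\big]\le18\,\alpha_i\sqrt{r(\nA)/\lambda}
\qquad\text{for all $i$ and all $\lambda>0$.}
\end{equation}
Property~3 then follows by a union bound. The case $r(\nA)=0$ is trivial, so
after shifting and scaling we may assume that $0\le X_i\le1$ and $r(\nA)=1$.

\medskip
\noindent\emph{Construction.}
Write the points of $[0,1]$ in binary, using $1=0.111\ldots$ and the terminating
expansion for the other dyadic rationals. For a finite binary word $v$, possibly
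empty, let $D_v$ be the interval of points whose digits begin with $v$. The
probability that $v$ is followed by the digit $1$, with and without knowledge of
$Z_i$, is
\[
p_{i,v}(z)=\frac{\PP[X_i\in D_{v1}\mid Z_i=z]}{\PP[X_i\in D_v\mid Z_i=z]},
\qquad
p^\star_{i,v}=\frac{\PP[X_i\in D_{v1}]}{\PP[X_i\in D_v]},
\]
where $0/0=0$. Take independent uniform variables $U_{i,m}$ on $[0,1]$, for
$1\le i\le k$ and $m\ge0$. For $i=k,k-1,\dots,1$ in turn, generate $X_i$ and
$X_i^\star$ as follows:
\begin{itemize}
\item if the first $m$ digits of $X_i$ form the word $v$, its next digit is
$\Ind{U_{i,m}<p_{i,v}(Z_i)}$;
\item if the first $m$ digits of $X_i^\star$ form the word $v$, its next digit is
$\Ind{U_{i,m}<p^\star_{i,v}}$.
\end{itemize}
The vector $Z_i$ has already been generated and is independent of the row
$(U_{i,m})_{m\ge0}$. By the chain rule, the digits of $X_i$ have the prescribed
conditional law given $Z_i$, so $(X_1,\dots,X_k)$ has the prescribed joint law.
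Likewise, $X_i^\star$ has the marginal law of $X_i$. It is a function of the
$i$-th row alone, so the copies are independent. This proves Properties 1 and~2.

\medskip
\noindent\emph{Error.}
Fix $i$ and omit it from the notation. Say that the expansions of $X$ and
$X^\star$ \emph{split at $v$} if $v$ is their longest common prefix. For a word
$v$ of length $m$, this requires that $X\in D_v$ and that $U_m$ falls between
$p_v(Z)$ and $p_v^\star$. Since $U_m$ is independent of $(Z,U_0,\dots,U_{m-1})$,
\begin{equation}\label{eq:split}
\PP[\text{split at }v]
\le\EE\big[\Ind{X\in D_v}\,|p_v(Z)-p_v^\star|\big]=\EE[h_vs_v],
\end{equation}
where, with the convention $\sign0=1$,
\[
h_v=\Ind{X\in D_{v1}}-p_v^\star\,\Ind{X\in D_v},
\qquad s_v=\sign\big(p_v(Z)-p_v^\star\big).
\]
The equality in \eqref{eq:split} follows by conditioning on $Z$. Each $h_v$ is
centered and satisfies $|h_v|\le\Ind{X\in D_v}$, so Lemma~\ref{lem:majority}
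applies to the $2^m$ words of length $m$:
\[
\PP[\text{split at a word of length }m]\le\sqrt{8\pi(2^m+1)}\;\alpha .
\]
Such a split implies $|X-X^\star|\le2^{-m}$. There is nothing to prove for
$\lambda\ge1$. For $\lambda<1$, let $M$ be the largest integer with
$2^{-M}>\lambda$. Using $\sqrt{2^m+1}\le2^{m/2}+2^{(-m-2)/2}$, we obtain
\[
\PP\big[|X-X^\star|>\lambda\big]
\le\sqrt{8\pi}\,\alpha\sum_{m=0}^M\sqrt{2^m+1}
\le\sqrt{8\pi}\,\alpha\sum_{m=-\infty}^M2^{m/2}
\le\sqrt{8\pi}\,(2+\sqrt2)\,\frac{\alpha}{\sqrt\lambda}.
\]
As $\sqrt{8\pi}\,(2+\sqrt2)=17.11\ldots<18$, this is \eqref{eq:single}.
\end{proof}

\section{Concentration results}\label{sec:conc}

In \cite{LRZ} the Approximation Theorem leads to two concentration inequalities.
One is for covers, and the other, obtained by a further randomization, is for
fractional covers. Here we prove a bound that contains both. The argument is
independent of Section~\ref{sec:approx}, apart from its definitions.

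\subsection{Soft covers}

\begin{definition}[Soft covers \cite{LRZ}]
Let $\nA=\{X_1,\dots,X_n\}$ and $\gamma\ge0$. A \emph{soft fractional cover} is a
family of sets $\nI_j\subseteq\{1,\dots,n\}$ with weights $w_j\in[0,1]$ such that
\[
\sep{\{X_i:i\in\nI_j\}}\le\gamma\quad\text{for all }j,
\qquad
\sum_{j:\,i\in\nI_j}w_j\ge1\quad\text{for all }i.
\]
The least value of $\sum_jw_j$ is denoted by $\chi^\star_\gamma(\nA)$. The least
value when all weights equal $1$ is denoted by $\chi_\gamma(\nA)$.
\end{definition}

\subsection{The concentration bound}

\begin{theorem}\label{thm:conc}
Let $\nA=\{X_1,\dots,X_n\}$ satisfy $a_i\le X_i\le b_i$, with
$V=\sum_i(b_i-a_i)^2>0$. For all $\gamma\ge0$ and $0<\lambda<t$,
\[
\PP\Big[\frac1n\sum_{i=1}^n\big(X_i-\EE[X_i]\big)>t\Big]
\le\exp\Big(-\frac{2n^2(t-\lambda)^2}{\chi^\star_\gamma(\nA)\,V}\Big)
+n\gamma\sqrt{\frac{t-\lambda}{\lambda}}.
\]
\end{theorem}

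The left side vanishes for $t\ge r(\nA)$, and for smaller $t$ the last term is at
most $n\gamma\sqrt{r(\nA)/\lambda}$. Since $\chi^\star_\gamma\le\chi_\gamma$, this
gives Theorems 2 and~3 of \cite{LRZ} with $1$ in place of $18$. In the fractional
case it also removes the second exponential term and gains a factor $4$ in the
exponent.

The proof compares dependent and independent sums through the function
$x_+=\max\{x,0\}$. Its derivative is an indicator, so the definition of $\alpha$
applies directly.

\begin{lemma}\label{lem:replace}
Let each of $Y_1,\dots,Y_k$ take values in an interval of length $1$, and let
$Y_1',\dots,Y_k'$ be independent variables with the same marginals. For every
real $x$,
\[
\EE\Big(x+\sum_iY_i\Big)_+\le\EE\Big(x+\sum_iY_i'\Big)_+
+k\,\sep{\{Y_1,\dots,Y_k\}}.
\]
\end{lemma}

\begin{proof}
For $Y\in[a,a+1]$ and a bounded variable $R$,
\[
(Y+R)_+=(a+R)_++\int_a^{a+1}\Ind{Y>y}\,\Ind{R>-y}\,dy.
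\]
If $Y'$ is a copy of $Y$ independent of $R$, it follows that
\[
\EE(Y+R)_+-\EE(Y'+R)_+
=\int_a^{a+1}\Cov\big(\Ind{Y>y},\Ind{R>-y}\big)\,dy\le\alpha(Y|R).
\]
Order the $Y_i$ optimally, and take $(Y_i')_i$ independent of $(Y_i)_i$. Apply the
last inequality conditionally on $Y_1',\dots,Y_{i-1}'$, with $Y=Y_i$ and
$R=x+\sum_{l<i}Y_l'+\sum_{l>i}Y_l$. Replacing $Y_i$ by $Y_i'$ then costs at most
$\alpha(Y_i|Y_{i+1},\dots,Y_k)$. Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Center the variables, fix an optimal soft fractional cover, and put
\[
c_i=\sum_{j:\,i\in\nI_j}w_j,\qquad
\sigma_j^2=\sum_{i\in\nI_j}\frac{(b_i-a_i)^2}{c_i^2},\qquad
\sigma=\sum_jw_j\sigma_j,\qquad
T_j=\sum_{i\in\nI_j}\frac{X_i}{c_i\sigma_j}.
\]
Sets with $\sigma_j=0$ contain only zero variables and are left out of what
follows. Then
\[
T:=\frac1\sigma\sum_iX_i=\sum_j\frac{w_j\sigma_j}{\sigma}\,T_j
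\]
is a convex combination of the $T_j$. By the Cauchy--Schwarz inequality and
$c_i\ge1$,
\begin{equation}\label{eq:sigma}
\sigma^2\le\chi^\star_\gamma(\nA)\sum_jw_j\sigma_j^2
=\chi^\star_\gamma(\nA)\sum_i\frac{(b_i-a_i)^2}{c_i}
\le\chi^\star_\gamma(\nA)\,V.
\end{equation}
Let $u=n(t-\lambda)/\sigma$ and $\delta=n\lambda/\sigma$, and consider the convex
nondecreasing function
\[
\phi(x)=\big(1+4u(x-u)\big)_+\le e^{4u(x-u)}.
\]
Hoeffding's lemma \cite{Hoeffding} states that
$\EE e^{\theta Y}\le e^{\theta^2\ell^2/8}$ if $Y$ is centered and lies in an
interval of length $\ell$. For the summands of $T_j$ the squares of these lengths
add up to $1$. The sum $T_j'$ of their independent copies therefore satisfies
$\EE\phi(T_j')\le e^{-4u^2+2u^2}$. Rescaling variables does not change their
$\alpha$-separation, so Lemma~\ref{lem:replace} gives
$\EE\phi(T_j)\le e^{-2u^2}+4un\gamma$. By convexity the same bound holds for
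$\EE\phi(T)$. Markov's inequality and $1+4u\delta\ge4\sqrt{u\delta}$ now yield
\[
\PP[T>u+\delta]\le\frac{e^{-2u^2}+4un\gamma}{1+4u\delta}
\le e^{-2u^2}+n\gamma\sqrt{u/\delta}.
\]
Together with \eqref{eq:sigma}, this is the claim.
\end{proof}

\section{Other consequences of the Approximation Theorem}\label{sec:other}

Because \eqref{eq:single} holds for all $\lambda$ under one coupling, it can be
integrated in $\lambda$. The first bound below is the $L_p$ estimate that results
from the calculation in \cite[Corollary~1]{LRZ}, written with the normalization
$1/k$ that this calculation requires. The second shows that the factor $k$ in
Theorem~\ref{thm:approx} can be replaced by $2\sqrt k$.

\begin{corollary}
For all $p\ge1$ and $\lambda>0$, the copies constructed in
Section~\ref{sec:approx} satisfy
\begin{align*}
\frac1k\sum_{i=1}^k\EE|X_i-X_i^\star|^p
&\le\frac{18p}{p-1/2}\,r(\nA)^p\,\sep{\nA},\\
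\PP\Big[\frac1k\sum_{i=1}^k|X_i-X_i^\star|>\lambda\Big]
&\le36\sqrt k\,\sep{\nA}\sqrt{\frac{r(\nA)}{\lambda}}.
\end{align*}
\end{corollary}

\begin{proof}
Put $\Delta_i=|X_i-X_i^\star|$. For the first bound, insert \eqref{eq:single}
into $\EE[\Delta_i^p]=\int_0^{r(\nA)}py^{p-1}\PP[\Delta_i>y]\,dy$ and average
over $i$. For the second, $\sum_i\Delta_i>k\lambda$ implies
$\sum_i\min\{\Delta_i,k\lambda\}\ge k\lambda$. By Markov's inequality and
\eqref{eq:single}, this event has probability at most
\[
\frac1{k\lambda}\sum_i\int_0^{k\lambda}\PP[\Delta_i>y]\,dy
\le36\sqrt{\frac{r(\nA)}{k\lambda}}\,\sum_i\alpha_i
=36\sqrt k\,\sep{\nA}\sqrt{\frac{r(\nA)}{\lambda}}.\qedhere
\]
\end{proof}

\end{document}
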